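# Causal Identification beyond the PAG for Generic Hölder Mechanisms with Exogenous Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

The do-calculus needs a causal diagram, and the part of a diagram that conditional independence can test is summarized by a partial ancestral graph (PAG). We show that continuous data can test considerably more. We consider acyclic models in which the latent variables are exogenous and every observed variable has a positive conditional density in one fixed Hölder class. No functional form, prior distribution or asymmetry between cause and effect is assumed. Such models obey constraints on mixed smoothness, in addition to conditional independence and Verma constraints. We characterize graphically when two diagrams impose the same constraints, and prove that for an open dense set of mechanisms the observed density determines the resulting equivalence class. However dense the confounding, this class fixes the adjacencies and unshielded colliders of the graph of direct causes. The front-door diagram, whose PAG is uninformative, is alone in its class. Finally, among models faithful to these constraints, an effect $P(y\mid do(x))$ is determined throughout a class if and only if the do-calculus identifies it in each member.

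## 1 INTRODUCTION

Anyone who must choose a policy before trying it needs post-intervention probabilities, and often has only observational data. Pearl's (1995) do-calculus connects the two when a causal diagram is given. Zhang (2007) asked how much of the calculus survives if we admit only assumptions that the data can test. He took these to be the features displayed by a PAG, and licensed an inference only when all diagrams represented by the PAG agree on it. Complete identification methods for PAGs are now available (Jaber et al. 2019, 2022; Chen and Mooij 2026).

Diagrams also imply Verma, or nested Markov, constraints (Tian and Pearl 2002b; Richardson et al. 2023). For discrete variables there are no other equality constraints (Evans 2018). These still leave basic assumptions untested. The front-door diagram, for example, has no such constraint, and the test of Bhattacharya and Nabi (2022) needs an auxiliary variable.

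For continuous variables, conditional independence itself cannot be tested without regularity conditions (Shah and Peters 2020). The usual remedy is to work in a smoothness class, where faithfulness is defended as holding on an open dense set (Boeken et al. 2026). We ask what else follows from smoothness and genericity.

Suppose that two variables are merely confounded, so that $p(x,y)=\int k(x\mid u)\,k'(y\mid u)\,du$. If both factors are Hölder of order $\alpha<1$, uniformly in $u$, then
$$p(x+h,y+h)-p(x+h,y)-p(x,y+h)+p(x,y)=O(h^{2\alpha}).$$
For a typical Hölder function of two variables this difference reaches the order $h^\alpha$. So a confounder, however many states it has, cannot imitate a typical direct dependence.

We develop this observation for models with exogenous latent variables and positive mechanisms of a common, known Hölder order.

1. Every diagram implies a *smooth Markov property* that strengthens the nested one. Faithfulness to it is open and dense (Theorem 1).
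2. Two diagrams have the same smooth Markov property exactly when they are related by two kinds of graphical move (Theorem 2). The classes refine those of PAGs and of nested Markov models, in general strictly.
3. Among faithful models, unanimous identifiability over a class is necessary and sufficient for an unconditional effect to be determined throughout the class (Theorem 3).

Genericity is a substantive assumption here. Direct links that are smoother than the class requires, or that pass through noisy hidden mediators, can make a model unfaithful.

Earlier ways around Markov equivalence restrict functional forms (Shimizu et al. 2006), postulate independent mechanisms (Janzing and Schölkopf 2010), or exploit bunching in a treatment (Caetano 2015). Our constraints are closer in spirit to tetrad constraints (Spirtes et al. 2000), but put no bound on the latent dimension. The proofs borrow linearization at the uniform distribution from Evans (2018), closures from Shpitser et al. (2018), and the transformational approach to equivalence from Chickering (1995) and Zhang and Spirtes (2005).

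Section 2 gives the background. Section 3 introduces the constraints, and Section 4 characterizes their equivalence classes. Section 5 treats identification and estimation. Examples and open questions follow in Sections 6 and 7.

## 2 PRELIMINARIES

### 2.1 MODELS AND THE DO OPERATOR

Fix a non-integer $\alpha>0$ and put $r=\lceil\alpha\rceil$. The observed variables form a finite set $O$, and each takes values in $[0,1]$. Let $\mathcal C$ be the Hölder space $C^\alpha([0,1]^O)$. It is a Banach algebra in which strictly positive functions are invertible. We write $\int_S f$ for the integral of $f$ over the coordinates in $S$.

Our causal DAGs have observed and latent vertices. The latent variables have no parents, and are independent and uniform on $[0,1]$, which can encode any Borel distribution. Let $\mathrm{pa}(v)$ denote the *observed* parents of $v$.

A *model* of a DAG assigns to each $v\in O$ a conditional density $k_v(x_v\mid x_{\mathrm{pa}(v)},u)$, where $u$ lists the latent parents of $v$. We require $k_v$ to be measurable and bounded away from zero, with $\sup_u\|k_v(\cdot\mid\cdot,u)\|_{\mathcal C}<\infty$. With these norms, the models of a DAG form a convex open subset of a closed affine subspace of a Banach space. "Open" and "dense" refer to this topology.

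The *diagram* $G$ of the DAG has the directed edges among $O$, and an edge $a\leftrightarrow b$ whenever $a$ and $b$ share a latent parent. We write $G\subseteq H$ if $H$ results from $G$ by adding bidirected edges.

For $S\subseteq O$ put $Q[S]=\int\prod_{v\in S}k_v\,du$. The observed density is $p=Q[O]$. Given disjoint $X,Y\subseteq O$, let $D$ be the set of vertices with a directed path to $Y$ that avoids $X$, including $Y$ itself. The truncated factorization gives
$$P(y\mid do(x))=\int_{D\setminus Y}Q[D].\tag{1}$$

### 2.2 INTRINSIC SETS

The *family* of $v$ is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. We extend $\mathrm{pa}$ and $\mathrm{fa}$ to sets by union, and put $\mathrm{sink}(S)=S\setminus\mathrm{pa}(S)$. A set is *connected* if it is nonempty and is connected by the bidirected edges among its members. The *districts* of $S$ are its maximal connected subsets. A connected set $C$ is *intrinsic* if
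$$\text{every connected }F\text{ with }\mathrm{sink}(F)\subseteq C\text{ is contained in }C.\tag{$*$}$$

In particular, an intrinsic set is determined by its sinks. For connected $C$, let $\langle C\rangle$ be the union of all connected $F$ with $\mathrm{sink}(F)\subseteq C$. Each such $F$ meets $C$, and a sink of a union is a sink of every part containing it. Hence $\langle C\rangle$ is intrinsic and $\mathrm{sink}\langle C\rangle\subseteq\mathrm{sink}(C)$. Call a set *resolved* if all its districts are intrinsic.

**Lemma 1.** *(a) $O$ is resolved, and deleting a sink from a resolved set leaves a resolved set. (b) Every intrinsic set is reached from $O$ by repeatedly passing to a district or deleting a sink. (c) If $G\subseteq H$, a set resolved in $H$ is resolved in $G$.*

*Proof.* (a) The districts of $O$ clearly satisfy $(*)$. Let $v$ be a sink of an intrinsic set $C$, let $C'$ be a district of $C\setminus v$, and let $F$ be connected with sinks in $C'$. Then $F\subseteq C$. Also $v\notin F$, since otherwise $v$ would be a sink of $F$. So $F\subseteq C'$.

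(b) If $C\subsetneq S$ are intrinsic, $(*)$ gives a sink of $S$ outside $C$. Delete it and pass to the district containing $C$.

(c) Let $C$ be a $G$-district of the set. A $G$-connected $F$ with sinks in $C$ lies in the $H$-district containing $C$, and hence in $C$. ∎

So our intrinsic sets are those of Richardson et al. (2023), and the known identification theorem takes the following form.

**Proposition 1 (Tian and Pearl 2002a; Huang and Valtorta 2006; Shpitser and Pearl 2006).** *$P(y\mid do(x))$ is identifiable in $G$ if and only if $D$ is resolved in $G$. In that case the do-calculus identifies it.*

## 3 A SMOOTH MARKOV PROPERTY

For nonempty $A\subseteq O$, let $\Delta^A_h$ be the operator that takes an $r$-th forward difference with step $h$ in each coordinate of $A$. Supremum norms of differences are taken where the differences are defined.

**Definition 1 (smoothness across a set).** A function $f\in\mathcal C$ is *smooth across $A$* if $\|\Delta_h^Af\|_\infty=o(h^\alpha)$ as $h\to0$. The space of such functions is $\mathcal S_A$.

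This space is closed, because $\|\Delta^A_hf\|_\infty\le c\|f\|_{\mathcal C}h^\alpha$. It contains every function in $\mathcal C$ that is constant in some coordinate of $A$, and it is preserved by integration over any coordinate. The next lemma shows that it is also preserved by products, and by reciprocals of positive functions. Put $\beta=\min(r,2\alpha)>\alpha$.

**Lemma 2.** *Let $f=(f_1,\dots,f_s)\in\mathcal C^s$, and let $\Phi$ be infinitely differentiable on an open convex set containing the range of $f$. Then, uniformly in $x$,*
$$\Delta^A_h\Phi(f)(x)=\sum_i\partial_i\Phi(f(x))\,\Delta^A_hf_i(x)+O(h^\beta).$$
*The constant is uniform over $f$ of bounded norm with range in a fixed compact subset of that convex set.*

*Proof.* Write $f(x+t)=P(t)+R(t)$, where $P$ is the Taylor polynomial of degree $r-1$ and $R(t)=O(|t|^\alpha)$. Then
$$\Phi(f(x+t))=\Phi(P(t))+\Phi'(f(x))R(t)+O(|t|^{\alpha+1}+|t|^{2\alpha}).$$
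Now $\Delta^A_h\Phi(P)=O(h^r)$. Since $\Delta_h^AP=0$, we also have $\Delta^A_hR(0)=\Delta^A_hf(x)$. ∎

Say that $C$ *carries* $A$ if $A\subseteq\mathrm{fa}(c)$ for some $c\in C$.

**Definition 2 (smooth Markov property).** A *kernel system* for a density $p$ and a diagram $G$ assigns a strictly positive $q_C\in\mathcal C$ to each intrinsic set $C$. For resolved $S$, write $q_S$ for the product over the districts of $S$, with $q_\emptyset=1$. We require that:

- (i) $q_O=p$, and $\int_vq_C=q_{C\setminus v}$ for each $v\in\mathrm{sink}(C)$;
- (ii) $q_C$ depends only on the coordinates in $\mathrm{fa}(C)$;
- (iii) $q_C$ is smooth across every set that $C$ does not carry.

Let $\mathcal N(G)$ be the set of densities that have a kernel system for $G$.

Clauses (i) and (ii) are the nested Markov property. Clause (iii) is our addition.

By (i) and (ii), $\int_vq_S=q_{S\setminus v}$ for every sink $v$ of a resolved set $S$. Fix a topological order. Telescoping gives Tian and Pearl's formula for a district $C$ of $S$:
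$$q_C=\prod_{v\in C}\frac{\int_{S_{>v}}q_S}{\int_{S_{\ge v}}q_S}.\tag{2}$$
By Lemma 1(b), a kernel system is therefore unique, and is computed from $p$ by integration, multiplication and division.

**Lemma 3.** *The density of every model with diagram $G$ lies in $\mathcal N(G)$, and its kernel system is $q_C=Q[C]$.*

*Proof.* Different districts have disjoint latent parents, so $Q[S]$ factorizes over the districts of $S$. Clauses (i) and (ii) follow. If $C$ does not carry $A$, then $\Delta^A_hk_v=0$ for all $v\in C$. Lemma 2 gives $\Delta_h^A\prod_{v\in C}k_v=O(h^\beta)$ uniformly in $u$. Integrate over $u$. ∎

We next list the interactions that a diagram permits. The list refines the characteristic imsets of Studený et al. (2010) and is analogous to the parametrizing sets of Hu and Evans (2020).

**Definition 3 (interactions).** A connected set $C$ is a *witness* for $W$ if $\mathrm{sink}(C)\subseteq W\subseteq\mathrm{fa}(C)$. Let $\mathcal T(G)$ be the set of pairs $(A,W)$, with $\emptyset\ne A\subseteq W$, such that some witness for $W$ carries $A$.

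The topologically last vertex of $\mathrm{fa}(C)$ is a sink of $C$. So every witness for $W$ contains the last vertex of $W$, and a union of witnesses is a witness. The largest witness $C_G(W)$, if there is any, is intrinsic, since its closure is also a witness. Conversely, an intrinsic witness $C$ is the largest one. Indeed, the sinks of a witness containing $C$ lie in $\mathrm{fa}(C)\setminus\mathrm{pa}(C)\subseteq C$, and $(*)$ applies.

We use a familiar parity device (Shpitser and Pearl 2006; Evans 2021). Given a connected set $C$, choose a spanning tree of bidirected edges. Attach independent fair signs to its edges, reading each from a separate binary digit of a latent parent of both endpoints. Let $\xi_v$ be the product of the signs at $v$. For $T\subseteq C$,
$$E\prod_{v\in T}\xi_v=\begin{cases}1&\text{if }T=\emptyset\text{ or }T=C,\\0&\text{otherwise.}\end{cases}\tag{3}$$

**Lemma 4.** *If all models of some DAG with diagram $G$ have densities in $\mathcal N(H)$, then $\mathcal T(G)\subseteq\mathcal T(H)$.*

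*Proof.* Let $C$ be a witness for $W$ in $G$, and let $A\subseteq W\cap\mathrm{fa}(c)$ be nonempty, with $c\in C$. For $v\in C$ take any $a_v\in\mathcal C$ that depends only on $\mathrm{fa}(v)$ and has $\int_va_v=0$. Put $k_v=1+\varepsilon\xi_va_v$ on $C$ and $k_v=1$ elsewhere. By (3), the density is $1+tf$, with $t=\varepsilon^{|C|}$ and $f=\prod_Ca_v$.

Differentiate its kernel system for $H$ at $t=0$, using (2). We obtain functions $g_F$, indexed by the intrinsic sets of $H$, that satisfy (ii) and (iii) for $H$ and
$$f=\sum_{F\text{ district of }O}g_F,\qquad \int_vg_F=\sum_{F'\text{ district of }F\setminus v}g_{F'}\quad(v\in\mathrm{sink}(F)).\tag{4}$$
These conditions are linear, so such $g_F$ also exist when the $a_v$ are complex.

Put $e_w=\exp(2\pi ix_w)$, and start with $a_v=e_v$. Each $w\in W\setminus C$ has a child $v\in C$; multiply that $a_v$ by $e_w$. Each $w\in C\setminus W$ also has a child $v\in C$; multiply that $a_v$ by $\bar e_w$. Finally multiply $a_c$ by the Weierstrass function
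$$\sum_{j\ge1}2^{-j\alpha}\prod_{w\in A}e_w^{2^j},$$
which is of class $C^\alpha$. Each $a_v$ still integrates to zero in $x_v$. The frequencies of $f$ are $\mathbf 1_W+2^j\mathbf 1_A$, all with support $W$.

For $h=2^{-j-1}$ and large $j$, the periodic extension of $\Delta^A_hf$ has a Fourier coefficient of modulus at least $2^{-j\alpha}$. Points at which the difference leaves the cube contribute only $O(h^{\alpha+1})$ to it. Hence $f\notin\mathcal S_A$.

The projection $\prod_{w\in W}(\mathrm{id}-\int_w)\prod_{w\notin W}\int_w$ fixes $f$ and preserves (ii), (iii) and (4). Apply it to every $g_F$. By (4), some $g_F$ is outside $\mathcal S_A$. Choose such an $F$ minimal under inclusion. In $H$ it carries $A$ by (iii), and $W\subseteq\mathrm{fa}(F)$ by (ii). If $F$ had a sink $v\notin W$, then $g_F=\int_vg_F$, and (4) would contradict minimality. So $F$ is a witness for $W$, and $(A,W)\in\mathcal T(H)$. ∎

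**Definition 4 (faithfulness).** A density $p\in\mathcal N(G)$ is *faithful* to $G$ if $\mathcal T(G)\subseteq\mathcal T(H)$ whenever $p\in\mathcal N(H)$. A model is faithful if its density is faithful to its diagram.

In words, no diagram whose constraints $p$ satisfies can do without an interaction that $G$ permits.

**Theorem 1 (genericity).** *For every DAG as in Section 2.1, the faithful models form an open dense set. Two faithful models with the same density have diagrams with the same $\mathcal T$.*

*Proof.* Let the DAG have diagram $G$, and fix $H$ with $\mathcal T(G)\not\subseteq\mathcal T(H)$. Choose one derivation from (2) for each intrinsic set of $H$. This gives candidate kernels that are analytic $\mathcal C$-valued functions of the model. The density lies in $\mathcal N(H)$ exactly when the candidates satisfy Definition 2.

Each of these finitely many conditions says that an analytic function takes its value in a closed subspace. The set of models is connected, so the conditions hold either everywhere or on a closed nowhere dense set. Lemma 4 excludes the first case. There are finitely many $H$, which proves the first claim. The second is immediate from Definition 4. ∎

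**Corollary 5.** *If $\mathcal T(G)=\mathcal T(H)$, the directed parts of $G$ and $H$ have the same adjacencies and unshielded colliders.*

*Proof.* Suppose that a witness for $A$ contains $c$ with $A\subseteq\mathrm{fa}(c)$. Then $c$ is an ancestor of a sink of the witness, and that sink lies in $\mathrm{fa}(c)$. So the sink is $c$, and $c\in A$. Conversely, if $c\in A\subseteq\mathrm{fa}(c)$, then $\{c\}$ is a witness. Thus $(A,A)\in\mathcal T$ exactly when $A$ lies in the family of one of its members. For pairs this means adjacency, and for unshielded triples it means a collider. ∎

## 4 SMOOTH EQUIVALENCE

We now determine which diagrams share $\mathcal T$. We first hold the directed edges fixed, and then let them vary.

### 4.1 FIXED DIRECTED EDGES

Write $a\preceq b$ if $\mathrm{fa}(a)\subseteq\mathrm{fa}(b)$. This is a partial order, and $a\prec b$ implies $\mathrm{fa}(a)\subseteq\mathrm{pa}(b)$. An edge $a\to b$ has $a\not\prec b$ exactly when $a$ has a parent that is not a parent of $b$. This resembles Zhang's (2007) visibility, except that the parent may be confounded with $b$.

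Let ${\downarrow}C$ be the down-set of $C$ under $\preceq$, and $\max C$ its set of maximal elements. The sets $C$, ${\downarrow}C$ and $\max C$ have the same $\mathrm{pa}$, $\mathrm{fa}$ and sinks, and they carry the same sets.

Call a nonempty set $B$ *tied* in $G$ if some connected $F$ has $B\subseteq{\downarrow}F$ and $\mathrm{sink}(F)\subseteq\mathrm{sink}(B)$. We may take $F$ intrinsic. Every connected set is tied. Moreover,
$$B\text{ is tied in }G\iff(\mathrm{fa}(b),\mathrm{fa}(B))\in\mathcal T(G)\text{ for all }b\in B.\tag{5}$$
From left to right, $F$ is the required witness. From right to left, take $F=C_G(\mathrm{fa}(B))$. Then $B\subseteq{\downarrow}F$, so the sinks of $F$ lie in $\mathrm{fa}(B)\setminus\mathrm{pa}(B)$.

**Lemma 6.** *Let $G$ and $H$ have the same directed edges. (a) $\mathcal T(G)\subseteq\mathcal T(H)$ if and only if every intrinsic set of $G$ is tied in $H$. (b) $\mathcal T(G)=\mathcal T(H)$ if and only if the collection $\{{\downarrow}C: C\text{ intrinsic}\}$ is the same in both.*

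*Proof.* (a) Necessity follows from (5). For sufficiency, a set $F$ that ties $C$ witnesses and carries everything that $C$ does.

(b) The collection determines $\mathcal T$. Conversely, let $C$ be intrinsic in $G$. By (a), it is tied by an intrinsic set $F$ of $H$, which is in turn tied by a connected set $F'$ of $G$. Then $\mathrm{sink}(F')\subseteq C$, so $F'\subseteq C$. Hence ${\downarrow}C\subseteq{\downarrow}F\subseteq{\downarrow}F'\subseteq{\downarrow}C$. ∎

**Definition 5 (saturation and core).** For $a\neq b$, let $F_{ab}$ be the intrinsic set with $\mathrm{sink}(F_{ab})\subseteq\{a,b\}\subseteq F_{ab}$, if there is one. It is unique by $(*)$. Keep the directed edges of $G$, and define two diagrams:

- the *saturation* $G^+$ has $a\leftrightarrow b$ if and only if $F_{ab}$ exists;
- the *core* $G^-$ has $a\leftrightarrow b$ if and only if $F_{ab}$ exists and $a,b\in\max F_{ab}$.

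The set $F_{ab}$ exists as soon as some connected set contains $a,b$ and has no other sinks. Thus $G\subseteq G^+\supseteq G^-$. One finds $F_{ab}$ in polynomial time by starting from $O$ and repeatedly deleting other sinks and passing to the district of $a$; it exists exactly when $b$ survives. The saturation is a variant of the maximal arid projection of Shpitser et al. (2018).

**Lemma 7.** *(a) $G^+$ has the same intrinsic sets as $G$. (b) Every set $C$ connected in $G^+$ has a subset $R$ such that $C\subseteq\bigcup_{b\in R}\langle b\rangle$ and $C_0=\bigcup_{b\in R}\max\langle b\rangle$ is connected in $G^-$. (c) $\mathcal T(G^-)=\mathcal T(G)=\mathcal T(G^+)$. Consequently, diagrams with the same directed edges have the same $\mathcal T$ if and only if they have the same core.*

*Proof.* (a) If $C$ is connected in $G^+$, adjoin $F_{ab}$ for each of its bidirected edges. The result $C^*$ is connected in $G$, with $\mathrm{sink}(C^*)\subseteq\mathrm{sink}(C)$. So an intrinsic set of $G$ satisfies $(*)$ in $G^+$. Conversely, an intrinsic set $C$ of $G^+$ equals $C^*$. It is therefore connected in $G$, and satisfies $(*)$ there. In particular $(G^+)^+=G^+$.

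(b) Choose a minimal $G^+$-connected $R\subseteq C$ with $C\subseteq\bigcup_{b\in R}\langle b\rangle$. Let $a\leftrightarrow b$ be an edge of $G^+$ within $R$, and suppose that $b$ is the only sink of $F_{ab}$. Then $\langle a\rangle\subseteq\langle b\rangle$. For any other spouse $z$ of $a$ in $G^+$, the set $\langle b\rangle\cup\{z\}$ is $G^+$-connected with sinks in $\{b,z\}$, so $z\leftrightarrow b$ in $G^+$. We could then delete $a$ from $R$, contrary to minimality.

By symmetry, both $a$ and $b$ are sinks of $F_{ab}$. Hence they are maximal in it, and the edge is in $G^-$. Finally, $G^-$ joins $b$ to every other member of $\max\langle b\rangle$.

(c) If $C$ is intrinsic, then $C_0\subseteq C$ and ${\downarrow}C_0={\downarrow}C$, so $C$ is tied in $G^-$. Hence $\mathcal T(G)\subseteq\mathcal T(G^-)\subseteq\mathcal T(G^+)=\mathcal T(G)$. The core depends only on the directed edges and the collection in Lemma 6(b), which gives the last claim. ∎

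**Lemma 8.** *If $G\subseteq H$ and $\mathcal T(G)=\mathcal T(H)$, then $\mathcal N(G)=\mathcal N(H)$. The two kernel systems of a density agree on every set resolved in $H$.*

*Proof.* By Lemma 1(c), a system for $G$ gives one for $H$ by multiplying over $G$-districts.

Conversely, let $q'$ be a system for $H$. Lemma 6(b) gives a bijection $C\mapsto C'$ between the intrinsic sets of $G$ and of $H$, with ${\downarrow}C={\downarrow}C'$. By $(*)$ in $H$, we have $C\subseteq C'$. Since $C'\setminus C\subseteq\mathrm{pa}(C)$, condition $(*)$ in $G$ shows that $C$ is a $G$-district of $C'$. The other $G$-districts $C_i$ of $C'$ have earlier last vertices than $C$. So we may define recursively
$$q_C=q'_{C'}\Big/\prod_iq_{C_i}.$$
Then $q_S=q'_S$ for every $S$ resolved in $H$. Clauses (ii) and (iii) hold by induction, because $C'\subseteq{\downarrow}C$. A sink $v$ of $C$ is a sink of $C'$, and no $q_{C_i}$ depends on it. Hence
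$$\int_vq_C=q_{C'\setminus v}\Big/\prod_iq_{C_i}=q_{C\setminus v}.\qquad∎$$

### 4.2 REVERSING EDGES

**Definition 6 (reversible edge).** An edge $v\to m$ is *reversible* if $\mathrm{pa}(m)=\mathrm{fa}(v)$, the edge $v\leftrightarrow m$ is present, and $v$ and $m$ have the same other spouses.

Reversing such an edge preserves acyclicity and yields a reversible edge. Call a set *unsplit* if it contains both or neither of $v,m$.

**Lemma 9.** *Let $H$ result from $G$ by reversing a reversible edge $v\to m$. (a) The diagrams have the same unsplit intrinsic sets. The other intrinsic sets of $G$ are the sets $S\setminus m$, where $S\supseteq\{v,m\}$ is intrinsic and has $m$ as a sink. (b) $\mathcal N(G)=\mathcal N(H)$, and the kernel systems agree on unsplit intrinsic sets.*

*Proof.* (a) In testing $(*)$ we may assume $F\supseteq C$. If $v,m\in C$, the test is then the same in both diagrams. Suppose $v,m\notin C$ and that $F$ violates $(*)$ in one diagram. If $F$ meets $\{v,m\}$, retain only those of its members in $\{v,m\}$ that have a child in $F\setminus\{v,m\}$. At least one is retained. The resulting set violates $(*)$ in both diagrams, as does any violating $F$ that avoids $\{v,m\}$.

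An intrinsic set of $G$ containing $m$ contains $v$. Let $C$ be intrinsic with $v\in C$ and $m\notin C$. By $(*)$, $m$ has no child in $C$. If $F\supseteq C\cup\{m\}$ is connected with sinks in $C\cup\{m\}$, then $F\setminus m$ is connected with sinks in $C$. So $C\cup\{m\}$ is intrinsic. Conversely, each $S\setminus m$ in the statement is connected, and is intrinsic by Lemma 1(a).

(b) Given a system for $G$, keep its unsplit kernels. By (a) and symmetry, the remaining intrinsic sets of $H$ are the sets $S\setminus v$ with $v$ an $H$-sink of $S$. Put $q_{S\setminus v}=\int_vq_S$.

Clause (ii) is clear. For (iii), an unsplit set carries the same sets in both diagrams. A set not carried by $S\setminus v$ in $H$ either contains $v$ or is not carried by $S$.

Clause (i) needs checking only for a sink $w$ of $S\setminus v$. If $w\ne m$, then $w$ is a sink of $S$. Integrate $q_S$ over $w$ and then over $v$; the second step affects only the district containing $v,m$, and gives the required product. If $w=m$, integrate first over $m$ and then over $v$, using the system for $G$, to obtain $q_{S\setminus\{v,m\}}$. The reverse inclusion is symmetric. ∎

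The main step is to show that reversible edges can always be made available.

**Lemma 10.** *Let $\mathcal T(G)=\mathcal T(H)$. Let $Z$ be closed under descendants in both diagrams, and let each vertex of $Z$ have the same parents in both. Suppose that $v\notin Z$ has no $H$-child outside $Z$, and that $m$ is its topologically first $G$-child outside $Z$. Then $v\to m$ is reversible in some diagram with the same directed edges and core as $G$.*

*Proof.* Unsubscripted notation refers to $G$. In $H$, every vertex outside $Z$ that is joined to $v$ by a directed edge is a parent of $v$. In particular $m\to v$ in $H$.

If $w\in\mathrm{pa}(v)$, then $w\to v\leftarrow m$ is a collider in $H$ but not in $G$. By Corollary 5 it is shielded, so $w\in\mathrm{pa}(m)$. Similarly, each $w\in\mathrm{pa}(m)\setminus v$ is joined to $v$ by a directed edge, and is a parent of $v$ by the choice of $m$. Thus
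$$\mathrm{pa}(m)=\mathrm{fa}(v),\qquad\mathrm{fa}(m)\subseteq\mathrm{fa}_H(v).$$

*Step 1. If $B$ is tied in $G$ and $m\in{\downarrow}B$, then $B'=(B\setminus m)\cup\{v\}$ is tied in $G$.*

By (5), $K=C_H(\mathrm{fa}(B))$ carries, in $H$, every $\mathrm{fa}(b)$ with $b\in{\downarrow}B$. In particular $\{v,m\}\subseteq\mathrm{fa}_H(c)$ for some $c\in K$. Here $c\ne m$, so $m$ is not an $H$-sink of $K$. Now $\mathrm{fa}(B')$ is either $\mathrm{fa}(B)$ or $\mathrm{fa}(B)\setminus m$. So $K$ is also a witness for $\mathrm{fa}(B')$ in $H$, and (5) applies.

*Step 2. If $F$ is intrinsic in $G$ and $v\in\max F$, then $F\cup\{m\}$ is tied in $G$.*

Put $W=\mathrm{fa}(F)$ and $K=C_H(W)$. We first show that $K\cap Z\subseteq{\downarrow}F$. Otherwise, let $c$ be the last counterexample in a topological order of $H$. Either $c$ is an $H$-sink of $K$, or it has a child in $K\cap Z$, which lies in ${\downarrow}F$. In both cases $c\in W$.

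In $H$, the set $K$ is a witness for $W'=W\cup\mathrm{fa}(c)$. So $G$ has a witness $F'$ for $W'$ with $c\in{\downarrow}F'$. No parent of $c$ is a sink of $F'$, so its sinks lie in $W$. The sets $W$ and $W'$ have the same last vertex, which belongs to both $F$ and $F'$. Thus $F\cup F'$ is a witness for $W$. Since $F=C_G(W)$, we get $F'\subseteq F$, a contradiction.

Now $K$ contains a vertex $c$ with $\mathrm{fa}(v)\subseteq\mathrm{fa}_H(c)$. If $c\ne v$, then $c\in Z$ and $v\prec c\in{\downarrow}F$, contrary to $v\in\max F$. So $v\in K$. In $H$, therefore, $K$ is a witness for $W\cup\{m\}$, and it carries $\mathrm{fa}(m)$ and every $\mathrm{fa}(b)$ with $b\in F$. Apply (5).

*Step 3. If $z\leftrightarrow v$ in $G^-$, then $z\leftrightarrow m$ in $G^+$.*

Put $F=F_{zv}$, so that $z,v\in\max F$. Since $v\prec m$, we have $m\notin{\downarrow}F$. Also $z\not\prec m$, for otherwise $z\prec v$. So $z$ and $m$ are distinct maximal elements of $F\cup\{m\}$.

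Step 2 gives a connected $F_1$ with $F\cup\{m\}\subseteq{\downarrow}F_1$ and sinks in $\{z,m\}$. By Step 1, $(F_1\setminus m)\cup\{v\}$ is tied by some connected $F_2$. Every parent of $m$ other than $v$ is a parent of $v$, so the sinks of this tied set lie in $\{z,v\}$. By $(*)$, $F_2\subseteq F$. Therefore ${\downarrow}F_1={\downarrow}(F\cup\{m\})$. It follows that $z,m\in F_1$, so $F_{zm}$ exists.

*Step 4.* Form $G'$ from $G^-$ by adding $v\leftrightarrow m$ and giving each of $v,m$ the other's spouses. Then $v\to m$ is reversible in $G'$, and $\mathcal T(G)\subseteq\mathcal T(G')$.

Let $C$ be connected in $G'$. If it avoids $v$ and $m$, it is connected in $G^-$ and so is tied in $G$. Otherwise, Step 3 shows that $B=(C\setminus v)\cup\{m\}$ is connected in $G^+$, and hence tied in $G$. If $m\in C$, then ${\downarrow}C={\downarrow}B$, so $C$ is tied. If $m\notin C$, then $C$ is tied by Step 1. Lemmas 6(a) and 7(c) finish the proof. ∎

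**Theorem 2 (smooth equivalence).** *For diagrams $G$ and $H$, the following are equivalent:*

1. *$\mathcal N(G)=\mathcal N(H)$;*
2. *some density is faithful to both;*
3. *$\mathcal T(G)=\mathcal T(H)$;*
4. *$H$ can be reached from $G$ by a sequence of moves, each of which either reverses a reversible edge or passes to a diagram with the same directed edges and the same core.*

*Proof.* Lemmas 3 and 4 give $1\Rightarrow3$.

For $4\Rightarrow1$, apply Lemma 9 to reversals. For a move from $G_1$ to $G_2$ that keeps the core, apply Lemma 8 along
$$G_1\subseteq G_1^+\supseteq G_1^-=G_2^-\subseteq G_2^+\supseteq G_2.\tag{6}$$
In particular, all moves preserve $\mathcal T$.

For $3\Rightarrow4$, start with $Z=\emptyset$, and choose $v\notin Z$ with no $H$-child outside $Z$. While $v$ has a child outside $Z$ in the current diagram, use Lemma 10 and reverse the edge it provides. When no such child remains, $v$ has the same parents as in $H$, and we add it to $Z$. Eventually $Z=O$ and the directed edges agree. By Lemma 7(c), one more move reaches $H$.

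Definition 4 gives $2\Rightarrow3$. Finally, under 1 and 3 the two diagrams have the same faithful densities, and these exist by Theorem 1. ∎

We call such diagrams *smoothly equivalent*. The proofs of Lemmas 8 and 9 also apply to positive discrete distributions when clause (iii) is dropped. So smoothly equivalent diagrams have the same nested Markov model, and hence the same PAG.

## 5 DO-CALCULUS W.R.T. A SMOOTH EQUIVALENCE CLASS

Following Zhang (2007), we require unanimity among the diagrams that the data leave open. Agreement on identifiability turns out to force agreement on the answer.

**Theorem 3 (identification given a class).** *Let $\mathcal E$ be a smooth equivalence class, and let $X,Y$ be disjoint.*

1. *Suppose that $P(y\mid do(x))$ is identifiable in every member of $\mathcal E$. Then $\int_{D\setminus Y}q_D$ has the same value for all members, at every density in their common set $\mathcal N$. If $p$ is faithful to them, every faithful model with density $p$ has this effect, whatever its DAG.*
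2. *Suppose that it is not identifiable in some $H\in\mathcal E$. Take any DAG whose diagram $G$ lies in $\mathcal E$ and has $G\subseteq H$, for example $G=H$. For an open dense set of its models, the model is faithful and there is a faithful model with diagram $H$, the same density and a different effect.*

*Proof.* *Part 1.* By Theorem 2 it suffices to consider one move. Lemma 8 shows that $q_D$ is unchanged along (6).

Consider reversing $v\to m$. Call a vertex of $\{v,m\}$ an *exit* if it has a directed path to $Y$, possibly trivial, that avoids $X$ and the reversed edge. If there is no exit, $D$ is unchanged and avoids both vertices, so Lemma 9 applies.

Suppose that $e$ is an exit, and let $e'$ be the other vertex. If $e'\in X$, then in the diagram with $e'\to e$ the set $\{e',e\}$ shows that $D$ is not resolved, contrary to assumption. So $v,m\notin X$, and $D^*=D\cup\{v,m\}$ is the same in both diagrams.

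In the diagram with $v\to m$, either $D=D^*$, or $D=D^*\setminus m$ with $m$ a sink outside $Y$. In both cases Lemma 9(a) shows that $D^*$ is resolved, and the value is $\int_{D^*\setminus Y}q_{D^*}$. The same holds after the reversal. The districts of $D^*$ are unsplit, so the values agree.

The last assertion now follows from Theorem 1, Lemma 3 and (1).

*Part 2.* In $H$, choose a district $C$ of $D$ that is not intrinsic, and put $F=\langle C\rangle$. Then $F\not\subseteq D$. Take a model $(k_v)$ of the given DAG. For $v\in C$, take smooth functions $a_v$ of $x_{\mathrm{fa}(v)}$ with $\int_va_v=0$.

Choose smooth functions $\chi_1,\chi_2$ on $[0,1]$ with sum 1, and smooth densities $b_1,b_2$ with $\chi_jb_j=0$. For $v\in F\setminus C$,
$$k_v=\sum_{j=1}^2\chi_j(x_v)\bigl(k_v-b_j(x_v)\bigr).$$
Each such $v$ has a child in $F$. Multiply out, and attach each factor $\chi_j(x_v)$ to that child's factor. This gives a finite expansion
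$$-\prod_{v\in C}a_v\prod_{v\in F\setminus C}k_v=\sum_{i\ge1}\prod_{v\in F}a_{v,i},$$
where $a_{v,i}$ has the same arguments and regularity as $k_v$, and $\int_va_{v,i}=0$.

Add a new latent variable for each bidirected edge of $H$. From these take independent families of signs as in (3): $\xi_{v,0}$ for $C$, and $\xi_{v,i}$ for $F$ when $i\ge1$. For small $t>0$, the functions
$$k'_v=k_v+\mathbf 1_{v\in C}\,t^{1/|C|}\xi_{v,0}a_v+\mathbf 1_{v\in F}\,t^{1/|F|}\sum_i\xi_{v,i}a_{v,i}$$
form a model with diagram $H$.

Expand their product over a set $S\supseteq C$, and average over the signs. By (3), a surviving term uses each family either at all of its vertices or at none. Every family involves $C$, so at most one is used. Hence
$$Q'[S]=Q[S]+t\,\mathbf 1_{F\not\subseteq S}\;Q[S\setminus C]\prod_{v\in C}a_v.$$
The observed density is unchanged. By (1), the effect changes by $t\Gamma$, where
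$$\Gamma=\int_{D\setminus Y}Q[D\setminus C]\prod_{v\in C}a_v.$$

For fixed $(a_v)$, $\Gamma$ is a continuous polynomial in the model. It remains to find one choice with $\Gamma\not\equiv0$. Give each $w\in D\setminus Y$ a child $s(w)\in D$, and let $N\supseteq C$ be the set reached from $C$ by iterating $s$. With $g(x)=\frac12\cos2\pi x$, put
$$g_v=g(x_v)\prod_{w\in N\setminus Y:\ s(w)=v}g(x_w)\qquad(v\in N).$$
Take $a_v=g_v$ on $C$, $k_v=1+g_v$ on $N\setminus C$, and $k_v=1$ elsewhere. Then $\Gamma$ is the sum of $\int_{D\setminus Y}\prod_Tg_v$ over $C\subseteq T\subseteq N$. A term vanishes if some $w\in T\setminus Y$ has $s(w)\notin T$. Only $T=N$ remains, and it gives a positive multiple of $\prod_{w\in N\cap Y}g(x_w)$.

So $\Gamma\not\equiv0$ on an open dense set of models. Intersect it with the faithful models. The perturbed model is then faithful too, since it has the same density and a smoothly equivalent diagram. ∎

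Only a few confounding patterns need to be inspected for each orientation of the directed edges.

**Proposition 2.** *Among the members of $\mathcal E$ with given directed edges, all identify $P(y\mid do(x))$ if and only if the following do: their common core, and each member obtained from it by adding one edge $a\leftrightarrow d$ with $a\in X$ and $d\in D$.*

*Proof.* Suppose that the listed diagrams identify the effect, and let $H$ be a member with the given directed edges. Closures refer to $H^+$.

First, $\langle d\rangle\subseteq D$ for all $d\in D$. Otherwise the last vertex $a$ of $\langle d\rangle\setminus D$ has a child in $D$, so $a\in X$. The edge $a\leftrightarrow d$ is in $H^+$, so adding it to the core gives a member. There $\max\langle d\rangle\cup\{a\}$ is connected and has $d$ as its only sink. So $D$ is not resolved in that member, a contradiction.

Now let $C$ be a district of $D$ in $H^+$, and put $F=\langle C\rangle$. Lemma 7(b) gives core-connected sets $C_0\subseteq C$ and $F_0\subseteq F$, with the same down-sets as $C$ and $F$. Thus $\mathrm{sink}(F_0)\subseteq C_0$. Since $D$ is resolved in the core, $F_0\subseteq D$. Hence $F\subseteq\bigcup_{b\in F_0}\langle b\rangle\subseteq D$, and $F=C$. So $D$ is resolved in $H^+$, and also in $H$ by Lemma 1(c). The converse is trivial. ∎

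If time order or the unshielded colliders settle the orientation, this is a polynomial-time test on any one member with that orientation. The class can also be learned from samples.

**Proposition 3.** *Suppose that $\alpha$ and a constant $\kappa$ are known, with $k_v\ge1/\kappa$ and $\|k_v(\cdot\mid\cdot,u)\|_{\mathcal C}\le\kappa$ for all $v,u$. There is an estimator from independent observations that, in every faithful model obeying these bounds, almost surely returns the true class for all large sample sizes. Effects covered by Theorem 3(1) can then be estimated consistently.*

*Proof.* Let $\mathcal M_H$ be the uniform closure of the densities of models that have diagram $H$ and obey the bounds. Their kernels are bounded in $\mathcal C$ and bounded away from zero. The $O(h^\beta)$ estimates in Lemma 3 hold with a common constant. By the Arzelà–Ascoli theorem, $\mathcal M_H\subseteq\mathcal N(H)$.

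Let $\hat p_n$ be a histogram with bins of side about $n^{-1/(4|O|)}$. Hölder continuity, Hoeffding's inequality and the Borel–Cantelli lemma give $\|\hat p_n-p\|_\infty=o(1/\log n)$ almost surely.

Accept $H$ if $\hat p_n$ is within $1/\log n$ of $\mathcal M_H$, and return the class of an accepted diagram with $|\mathcal T(H)|$ smallest. Eventually the accepted diagrams are exactly those with $p\in\mathcal M_H$. They include the true diagram $G$, and by faithfulness all have $\mathcal T(H)\supseteq\mathcal T(G)$. So the returned class is correct. Finally, (2) is continuous in the supremum norm at positive densities, so substituting $\hat p_n$ is consistent. ∎

## 6 ILLUSTRATION

Consider the front-door diagram $X\to M\to Y$ with $X\leftrightarrow Y$. Its PAG is complete and has only circle marks. Its intrinsic sets are the singletons and $\{X,Y\}$, whose kernel is $p(x)\,p(y\mid x,m)$. Clause (iii) says that $p(y\mid x,m)$ is smooth across $\{X,M\}$ and across $\{X,Y\}$.

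The down-sets of the intrinsic sets are $\{X\}$, $\{X,M\}$, $\{Y\}$ and $\{X,Y\}$. By Lemma 6(b), an equivalent diagram with the same directed edges must contain $X\leftrightarrow Y$. It can contain no other bidirected edge, since that would put $M$ in $\langle Y\rangle$. So no reversible edge is available, and by Theorem 2 the diagram is alone in its class. A density faithful to it therefore justifies
$$P(y\mid do(x))=\int p(m\mid x)\int p(y\mid x',m)\,p(x')\,dx'\,dm$$
in every faithful model, with no diagram supplied in advance.

Now move the confounder, so that the only bidirected edge is $M\leftrightarrow Y$. The PAG is the same as before. The down-sets become $\{X\}$, $\{X,M\}$ and $\{X,M,Y\}$, as in the chain with every pair confounded. Two reversals then turn the chain around. We still learn that neither of $X,Y$ is a direct cause of the other, but the effect is not determined.

Finally, take the smoking example of Zhang (2007), with all five observed variables treated as continuous. Its PAG leaves open whether Income, Genotype and Parents' smoking habits are causes of Smoking. By Corollary 5, a faithful density shows that all three are direct causes. The effect of Genotype on Lung cancer remains undetermined over the class, because adding a confounder of this pair to the core gives another member.

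## 7 CONCLUSION

For generic Hölder mechanisms with exogenous confounders, the testable part of a causal diagram can be much larger than its PAG. Theorem 2 describes exactly what the smooth Markov property reveals, and Theorem 3 says which unconditional effects follow from it.

Our completeness result is relative to the constraints of Definition 2, as completeness for PAGs is relative to conditional independence. We have not shown that these are all the constraints, and inequalities may exclude some members of a class at particular densities. A complete criterion for conditional effects is also open. The estimator of Proposition 3 searches over all diagrams and comes with no rate.

The most important open problem is to allow mechanisms of unequal smoothness, together with hidden mediators. Under Definition 4, a missing rough interaction counts as evidence that a direct link is absent. A broader theory would have to say which of our conclusions survive when some links leave no such trace.

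## References

Bhattacharya, R. and Nabi, R. (2022). On testability of the front-door model via Verma constraints. *UAI*.

Boeken, P., Forré, P. and Mooij, J. M. (2026). Are Bayesian networks typically faithful? arXiv:2410.16004, revised version.

Caetano, C. (2015). A test of exogeneity without instrumental variables in models with bunching. *Econometrica* 83.

Chen, L. and Mooij, J. M. (2026). Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46.

Evans, R. J. (2021). Dependency in DAG models with hidden variables. *UAI*.

Hu, Z. and Evans, R. J. (2020). Faster algorithms for Markov equivalence. *UAI*.

Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.

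Jaber, A., Zhang, J. and Bareinboim, E. (2019). Causal identification under Markov equivalence: completeness results. *ICML*.

Jaber, A., Ribeiro, A., Zhang, J. and Bareinboim, E. (2022). Causal identification under Markov equivalence: calculus, algorithm, and completeness. *NeurIPS*.

Janzing, D. and Schölkopf, B. (2010). Causal inference using the algorithmic Markov condition. *IEEE Transactions on Information Theory* 56.

Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika* 82.

Richardson, T. S., Evans, R. J., Robins, J. M. and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics* 51.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Shimizu, S., Hoyer, P. O., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.

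Shpitser, I., Evans, R. J. and Richardson, T. S. (2018). Acyclic linear SEMs obey the nested Markov property. *UAI*.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.

Studený, M., Hemmecke, R. and Lindner, S. (2010). Characteristic imset: a simple algebraic representative of a Bayesian network structure. *PGM*.

Tian, J. and Pearl, J. (2002a). A general identification condition for causal effects. *AAAI*.

Tian, J. and Pearl, J. (2002b). On the testable implications of causal models with hidden variables. *UAI*.

Zhang, J. (2007). Generalized do-calculus with testable causal assumptions. *AISTATS*.

Zhang, J. and Spirtes, P. (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*.
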